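\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{theosec}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbf{1}}

\begin{document}

\title{\Large Bayesian versus Dominant-Strategy Revenue\\
for Independent Items and Correlated Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sale of $k$ items to $n$ additive bidders, where the items are independent but the bidders' values for any one item may be correlated. Yao approximated the optimal dominant-strategy revenue in this model within a constant factor, but his comparison with Bayesian revenue requires independent bidders. We treat Bayesian revenue without that requirement. First, suppose that participation is ex post, that the seller never pays a bidder, and that each value has a unimodal revenue curve conditional on the other bidders' values. For one item, these conditions keep Bayesian and dominant-strategy revenue within a constant factor. For many items, we show that the worst-case ratio is $(1+o(1))\ln\min\{n,k\}$, and that it remains logarithmic for affiliated values. Second, under interim participation and any finitely supported prior with independent items, either separate optimal Bayesian auctions or Vickrey auctions with an entry fee earn $1/30$ of the optimal Bayesian revenue. Third, no such theorem holds under ex post participation when the seller may pay bidders: two independent and identically distributed items, each yielding revenue at most $4$ alone, can yield arbitrarily large revenue together.
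\end{abstract}

\section{Introduction}

A seller has $k$ items and faces $n$ bidders with additive values. Suppose that different items are independent, while the values that different bidders attach to the same item may be correlated, for instance through its quality. How much can the seller gain by linking the sales, and how much by relaxing dominant-strategy incentive compatibility (DSIC) to Bayesian incentive compatibility (BIC)?

Yao \cite{Yao} answered the first question for dominant strategies. His Best-Guess reduction gives a deterministic constant-factor approximation under arbitrary correlation among bidders. He answered the second when the bidders too are independent: BIC then gains only a constant factor. The two-item theorems of Hart and Nisan \cite{HN} divide in the same way. Neither work covers Bayesian revenue with correlated bidders.

There is a reason for this division. Under correlation, a BIC seller can use side bets to extract the full surplus even from one item \cite{CM}. Such effects are confined to a constant factor for one item if participation is ex post, payments are nonnegative, and conditional value distributions are regular \cite{FLLT}. Thus BIC gains little in two settings: many items with independent bidders, and one item with suitably correlated bidders. It is natural to expect the same when the settings are combined. More generally, one may expect that whatever correlation does for a single item, independence across items still lets the seller handle the items one at a time, apart from an entry fee.

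We settle both expectations. The first is false. Under the three conditions just listed, with regularity weakened to unimodality of the revenue curve, the worst-case ratio of BIC to DSIC revenue is $(1+o(1))\ln\min\{n,k\}$. The lower bound holds with regular conditional distributions. Half of it holds with affiliated values for which side bets give asymptotically no gain on any single item. The second expectation is true under interim participation, for every finitely supported prior with independent items. Under ex post participation with subsidies allowed, it fails by an unbounded factor for two items and two bidders.

The logarithmic gap has a simple source. When values are positively correlated, a bidder can have high values for many items and yet expect to win very few. Her total surplus is then concentrated before she sees the other bids, but not afterwards. A Bayesian seller can charge for this concentrated surplus, and in our examples he can collect the charge item by item without ever exceeding her value.

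{\it Related Work:} Simple mechanisms for one bidder and independent items were analyzed in \cite{HN,LY,BILW}; see Huang \cite{Huang} for a recent factor of $2.645$. Cai, Devanur and Weinberg \cite{CDW} improved Yao's constants for independent bidders, and we use their partition of types by favorite item. Daskalakis et al.\ \cite{DFLSV} set entry fees from interim utilities, also for independent bidders. For correlated bidders and one item, Ronen \cite{Ronen} introduced the lookahead auction. Fu, Liaw, Lu and Tang \cite{FLLT} proved that it earns $1/5$ of the BIC revenue under the three conditions above, and that neither regularity nor nonnegative payments can be dropped. Theirs is the closest work to our first and third theorems. Our Lemma 4.1 extends their dual solution, which is its case $\gamma=1$. Section 6 builds on their idea of paying information rents on rare signals.

\section{Preliminaries}

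\subsection{Basic Concepts}

Bidder $i$ has value $x_i^j\geq0$ for item $j$, and the matrix $x$ is drawn from a distribution $\F$ with finite means. The items are \emph{independent} if $\F=\F^1\times\cdots\times\F^k$, where $\F^j$ is an arbitrary distribution of $(x_1^j,\ldots,x_n^j)$. A mechanism has allocation probabilities $q_i^j(x)\geq0$, with $\sum_iq_i^j(x)\leq1$, and payments $p_i(x)$. A bidder's utility is her value for what she receives minus her payment.

A mechanism is \emph{DSIC} if truthful reporting is optimal against every $x_{-i}$. It is \emph{BIC} if, for almost every true value vector $x_i$, truthful reporting is optimal in expectation over $x_{-i}$ conditional on $x_i$. It is \emph{ex post individually rational (IR)} if truthful utility is always nonnegative, and \emph{interim IR} if its expectation conditional on $x_i$ is nonnegative. We write the suprema of expected revenue as follows.
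\begin{center}
\begin{tabular}{ll}
$REV(\F)$ & DSIC and ex post IR\\
$DREV(\F)$ & DSIC, ex post IR and deterministic\\
$REV_+(\F)$ & BIC, ex post IR and all payments nonnegative\\
$REV_E(\F)$ & BIC and ex post IR\\
$REV_B(\F)$ & BIC and interim IR
\end{tabular}
\end{center}
The last is the Bayesian benchmark of \cite{Yao}. Let $SREV_B(\F)=\sum_jREV_B(\F^j)$. A BIC mechanism defined only on reports in each bidder's support extends to all reports, by allocating and charging nothing elsewhere.

Let $\beta_i^j=\max_{i'\neq i}x_{i'}^j$, taken to be $0$ if $n=1$. Let $VIC(\F)$ be the revenue of separate Vickrey auctions, that is, the expected sum of the second highest values. We write $z^+=\max\{z,0\}$. We will use Cantelli's inequality in the form $Pr\{X\geq E(X)-\sqrt{Var(X)}\}\geq1/2$.

\begin{defi} The revenue curve of a distribution $\nu$ on $[0,\infty)$ is $R_\nu(y)=y\,\nu([y,\infty))$. We call $\nu$ \textbf{unimodal} if, for some $y_0$, $R_\nu$ is nondecreasing on $[0,y_0]$ and nonincreasing on $[y_0,\infty)$. A distribution $\F$ with independent items is \textbf{jointly unimodal} if, for all $i$ and $j$, the distribution of $x_i^j$ given $x_{-i}^j$ is almost surely unimodal.
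\end{defi}

Distributions that are regular in the sense of Myerson \cite{Myerson} are unimodal, since $R_\nu'$ and the virtual value have opposite signs. One regular example is the \emph{equal-revenue} distribution on $[1,H]$, given by $Pr\{Z\geq y\}=1/y$ for $1\leq y\leq H$. Its mean is $1+\ln H$.

\subsection{Net Contracts and Entry Fees}

Fix a bidder $i$, and write $t=x_i$ for her type, $s=x_{-i}$, and $\beta^j=\beta_i^j$. The next definition adapts the $\beta$-exclusive mechanisms of \cite{Yao} to a bidder who does not see $\beta$ and whose beliefs about it depend on her type.

\begin{defi} Let $\F$ have finite support. A \textbf{contract} specifies $q(s)\in[0,1]^k$ and $p(s)\in\mathbb{R}$ for each $s$. Its \textbf{net utility} to type $t$ is
\[E\Big(\sum_j(t^j-\beta^j)^+q^j(s)-p(s)\ \Big|\ t\Big).\]
A \textbf{scheme} assigns to each type a contract whose net utility to her is nonnegative and at least that of any other type's contract. Let $NREV_i(\F)$ be the supremum of $E(p)$ over all schemes.
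\end{defi}

Any finite menu of contracts gives a scheme, by letting each type take a best contract or the null contract. Define also
\[g_i^j(t^j)=E\big((t^j-\beta^j)^+\mid t^j\big),\qquad
FEE_i(\F)=\sup_{f\geq0}f\cdot Pr\Big\{\sum_jg_i^j(t^j)\geq f\Big\},\]
and $FEE(\F)=\sum_iFEE_i(\F)$. For independent items, $\sum_jg_i^j$ is bidder $i$'s interim utility from separate Vickrey auctions.

\section{Main Results}

Our first theorem determines the advantage of BIC over DSIC under conditions that make it constant for one item.

\begin{theo} Let $m=\min\{n,k\}$. In each part the items are independent, and $o(1)$ refers to $m\to\infty$.\\
(a) Every jointly unimodal $\F$ satisfies
\[REV_+(\F)\leq\big(\ln m+2\sqrt{\ln m+7}+10\big)\,DREV(\F).\]
(b) There is an $\F$ in which every value, conditional on the other bidders' values, is constant or has an equal-revenue distribution, and
\[REV_+(\F)\geq(1-o(1))\ln m\cdot REV(\F)>0.\]
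(c) There is a jointly unimodal $\F$ in which the values for each item are affiliated, and
\[REV_+(\F)\geq(\tfrac12-o(1))\ln m\cdot\max\{REV(\F),SREV_B(\F)\}>0.\]
\end{theo}

The upper bound needs only four deterministic mechanisms: Vickrey, lookahead and posted-price sales of separate items, and Yao's Second-Price Bundling with a surcharge for each bidder. The lower bounds use the following deterministic mechanism, with one added rule in part (b).

\medskip
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{\emph{Prorated Bundling (PB)}} with parameter $f>0$
\smallskip

Let $S_i=\sum_jx_i^j$. If $S_i<f$, bidder $i$ receives and pays nothing. Otherwise she receives each item $j$ on which hers is the only positive bid, and pays $f\,x_i^j/S_i$ for it.
\end{minipage}}
\medskip

Part (c) shows that separate Bayesian auctions and dominant-strategy mechanisms, even taken together, do not approximate Bayesian revenue. Under interim IR and finite support, the following mechanism supplies what they miss.

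\medskip
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{\emph{Vickrey with Entry Fees}} $f_1,\ldots,f_n$
\smallskip

Bidder $i$ enters, and pays $f_i$, if $\sum_jg_i^j(x_i^j)\geq f_i$. An entrant buys each item $j$ with $x_i^j>\beta_i^j$ at price $\beta_i^j$. The bids of non-entrants still count toward $\beta_i^j$.
\end{minipage}}
\medskip

For independent items this mechanism is BIC and interim IR, and suitable fees earn at least $FEE(\F)$.

\begin{theo} If $\F=\F^1\times\cdots\times\F^k$ has finite support, then
\[REV_B(\F)\leq22\,SREV_B(\F)+8\,FEE(\F).\]
Hence the better of separate optimal Bayesian auctions and Vickrey with Entry Fees earns at least $\frac1{30}REV_B(\F)$.
\end{theo}

\noindent\textbf{Corollary.} Under the same assumptions, $REV_B(\F)\leq(20+4\ln k)\,SREV_B(\F)$.
\medskip

Theorem 2 reduces the $k$-item problem to one-item problems; it does not say that those have simple solutions. It is immediate when each $\F^j$ permits full surplus extraction. Its content lies in the other priors, such as those in which a hidden state with few possible values drives the correlation. No regularity is assumed.

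The theorem has no analogue for $REV_E$, even with a factor depending on $n$ and $k$.

\begin{theo} For every $C$ there is a one-item distribution $F$ for two bidders, with full support on a product of finite sets, such that
\[REV_E(F)\leq4,\qquad FEE(F\times F)\leq6,\qquad REV_E(F\times F)\geq C.\]
\end{theo}

In contrast, separate sales of two independent items earn at least half the optimum under DSIC, and under BIC with independent bidders \cite{HN}. The mechanism in Theorem 3 sometimes pays a bidder. We leave open whether such a gap is possible for $REV_+$ without unimodality. Sections 4--6 prove the three theorems in order, with one calculation deferred to the Appendix.

\section{Theorem 1: The Cost of Dominant Strategies}

\subsection{The Upper Bound}

A Bayesian deviation cannot depend on the other bids. We use one that multiplies the bidder's largest value by a random factor. The next lemma shows that this same deviation works for every unimodal conditional distribution.

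\begin{lemm} Let $\nu$ be unimodal with finite mean, let $0<\gamma\leq1$, and let $J\subseteq(0,\infty)$ be an interval unbounded above. Let $q,a$ be measurable functions on $J$ with $0\leq q\leq1$ and $0\leq a(y)\leq yq(y)$. Draw $v\sim\nu$, and then $y\in(0,v)$ with density $\gamma y^{\gamma-1}v^{-\gamma}$ (put $y=0$ if $v=0$). Then
\begin{align*}
&E\big(\I_{v\in J}((1+\gamma)vq(v)-\gamma a(v))\big)-(1+\gamma)E\big(\I_{y\in J}(vq(y)-a(y))\big)\\
&\qquad\leq(1/\gamma+3)\sup_{z\in J}R_\nu(z).
\end{align*}
\end{lemm}
\noindent\textbf{Proof.} See the Appendix. \qed
\medskip

Call $j$ the \emph{favorite} item of $t$ if it is the least index maximizing $t^j$. Let $V^j=\max_ix_i^j$, $r_j=\sup_yy\,Pr\{V^j\geq y\}$ and $r=\sum_jr_j$. Separate posted prices show that $r\leq DREV(\F)$. We may assume $r>0$.

\begin{lemm} For jointly unimodal $\F$ and $0<\gamma\leq1$,
\[REV_+(\F)\leq(1/\gamma+3)DREV(\F)+(1+\gamma)\Big(VIC(\F)+\sum_jE(\min\{V^j,r\})\Big).\]
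\end{lemm}
\noindent\textbf{Proof.} Take a BIC, ex post IR mechanism with nonnegative payments. Fix bidder $i$ and drop her index. If $t$ has favorite $j$, draw $y$ as in Lemma 4.1 with $v=t^j$, and let $t'=(y,t^{-j})$. Put
\[\Delta=t\cdot q(t',s)-p(t',s)\]
if $j$ is still the favorite of $t'$, and $\Delta=0$ otherwise. BIC and IR give $E(t\cdot q(t,s)-p(t,s))\geq E(\Delta)$. Therefore
\begin{equation}\label{dev}
E(p)\leq E\big((1+\gamma)\,t\cdot q(t,s)-\gamma p(t,s)\big)-(1+\gamma)E(\Delta).
\end{equation}
For a report $t$ with favorite $j$, let $a(t,s)=\min\{p(t,s),t^jq^j(t,s)\}$. This is nonnegative because payments are. Ex post IR gives $p-a\leq\sum_{l\neq j}t^lq^l$. Hence, when $t'$ has favorite $j$,
\begin{equation}\label{devlow}
\Delta\geq t^jq^j(t',s)-a(t',s)\geq0.
\end{equation}

For each $j$, condition on $s$ and $t^{-j}$. Since the items are independent, $t^j$ then has the unimodal distribution $\nu$ of $x_i^j$ given $x_{-i}^j$. Let $J$ consist of the values exceeding $\beta^j$ that make $j$ the favorite. It is an interval unbounded above. In (\ref{dev}), use $p\geq a\geq0$ and (\ref{devlow}), and apply Lemma 4.1 on $J$. This yields
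\begin{align}\label{onebidder}
E(p)\leq{}&(1/\gamma+3)\sum_jE\Big(\sup_{z>\beta^j}R_\nu(z)\Big)\nonumber\\
&+(1+\gamma)\sum_jE\big(t^jq^j\,\I\{t^j\leq\beta^j\text{ or $j$ is not the favorite}\}\big).
\end{align}

Now sum over bidders. At most one bidder can accept a price for item $j$ that exceeds her $\beta^j$. So separate lookahead auctions approach the sum of all the suprema, which is therefore at most $DREV(\F)$.

In the second line of (\ref{onebidder}), the terms with $x_i^j\leq\beta_i^j$ total at most $VIC(\F)$. In each remaining term $x_i^j=V^j$, and $V^l\geq V^j$ for some $l\neq j$. Given $V^j$, the latter event has probability at most $\min\{1,r/V^j\}$. So these terms total at most $\sum_jE(\min\{V^j,r\})$. \qed

\begin{lemm} For independent items, $\sum_jE(\min\{V^j,r\})\leq(6+\ln m)\,DREV(\F)$.
\end{lemm}
\noindent\textbf{Proof.} Let $\tau=r/m$. Integrating $Pr\{V^j\geq y\}\leq r_j/y$ over $[\tau,r]$ gives
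\[\sum_jE(\min\{V^j,r\})\leq\sum_jE(\min\{V^j,\tau\})+r\ln m.\]
If $m=k$, the sum on the right is at most $r$. Suppose $m=n$. Let $X_i=\sum_j\min\{(x_i^j-\beta_i^j)^+,\tau\}$ and $\mu_i=E(X_i)$. The sum on the right is at most $VIC(\F)+\sum_i\mu_i$.

The terms of $X_i$ are independent, so $Var(X_i)\leq\tau\mu_i$. By Cantelli's inequality, $X_i\geq(\mu_i-\tau)^+/2$ with probability at least $1/2$. Offer bidder $i$ the items with $x_i^j>\beta_i^j$ as one bundle, at the sum of their second prices plus $(\mu_i-\tau)^+/2$. This is Second-Price Bundling, which is deterministic, DSIC and ex post IR. It earns at least $\sum_i(\mu_i-\tau)/4$. Hence $\sum_i\mu_i\leq4DREV(\F)+r$, and the lemma follows. \qed
\medskip

Lemmas 4.2 and 4.3 bound the ratio by $1/\gamma+3+(1+\gamma)(7+\ln m)$. Setting $\gamma=(7+\ln m)^{-1/2}$ proves Theorem 1(a).

\subsection{The Lower Bounds}

Let $m$ be large, $\lambda=\ln m$, and let $Z$ have the equal-revenue distribution on $[1,H]$. We use $m$ bidders and $k'\leq m$ independent, identically distributed items. Any further bidders or items have value $0$, and PB ignores them. Each item is \emph{crowded} with probability $\varepsilon$.

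\medskip\noindent\textbf{Instance (b).} Let $k'=\lfloor m/\lambda^2\rfloor$, $H=m/\lambda^7$ and $\varepsilon=\lambda^{-2}$. On a crowded item, all bidders share one draw of $Z$. On any other item, a uniformly chosen bidder has value $Z$ and the rest have value $0$.

Given that the other values are all $0$, a bidder's value is distributed as $Z$. Otherwise it is determined. This is the property claimed in Theorem 1(b).

\medskip\noindent\textbf{Instance (c).} Let $k'=m$, $H=\sqrt m/\lambda^3$, $\varepsilon=1/(\lambda^3H)$ and $b=1/(m\lambda^2)$. On a crowded item, every value is positive. On any other item, each value is positive independently with probability $b$. Positive values are independent draws of $Z$.

Every conditional distribution is a mixture of $0$ and $Z$, and is therefore unimodal. Given whether the item is crowded, the values are independent and identically distributed. Their likelihood ratio is $0$ at value $0$ and $1/b$ at positive values. This ratio is monotone, so the values are affiliated \cite{MW}.

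\medskip
Call an item \emph{lonely} for a bidder if she alone values it positively. Let $a$ be the probability of this event, and let $\pi\geq\varepsilon$ be the probability that her value is positive. Let
\[\eta=E\big(V^j\,\I\{\text{at least two values for $j$ are positive}\}\big).\]
Both instances have the following properties.

\medskip\noindent\textbf{Property P1.} Given which bidders have positive values for an item, each positive value is distributed as $Z$.

\smallskip\noindent\textbf{Property P2.} $k'a\,E(Z)=o(1)$, \ $\eta=o(ma)$, \ and \ $\lambda^2H=o(k'\pi)$.
\medskip

To check P2, note that $E(Z)\leq2\lambda$. In (b), $ma=1-\varepsilon$, $\eta\leq2/\lambda$ and $k'\pi\geq(1-o(1))m/\lambda^4$. In (c), $ma=(1-o(1))\lambda^{-2}$, $\eta\leq\varepsilon H+(mb)^2E(Z)\leq3\lambda^{-3}$ and $k'\pi\geq\lambda^3H$.

We also need a standard fact. Suppose a truthful, IR mechanism sells one item to one bidder with value $Z$, using allocation rule $q$. Her expected utility is at least $\int_1^Hq(y)y^{-1}\ud y$, and her expected value is this integral plus $q(H)$. Hence
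\begin{equation}\label{er}
\text{her expected payment is at most }q(H)\leq1.
\end{equation}

\begin{lemm} In both instances, $REV(\F)\leq(1+o(1))k'ma$. In Instance (c) the same bound holds for $SREV_B(\F)$.
\end{lemm}
\noindent\textbf{Proof.} Take a DSIC, ex post IR mechanism. From each bidder's payment, subtract the value she receives from items that are not lonely for her. The total amount subtracted has expectation at most $k'\eta$.

Fix $i$, and condition on $x_{-i}$, on her set of lonely items, and on her values for the remaining items. Let $d$ be the number of lonely items. If $d=1$, her reduced payment is that of a truthful, IR one-item mechanism, and has expectation at most $1$ by (\ref{er}). Otherwise IR bounds its expectation by $dE(Z)$. Since $Pr\{d=1\}\leq k'a$ and $E(d\,\I_{d\geq2})\leq(k'a)^2$, the revenue is at most
\[k'\eta+mk'a\,(1+k'aE(Z)).\]
The first claim now follows from P2.

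Next take a BIC, interim IR auction for one item of Instance (c). All positive types of bidder $i$ have the same beliefs about $x_{-i}$. So (\ref{er}) applies to her interim allocation $\bar q_i$ and payment on $[1,H]$. Her zero type pays at most $0$ in expectation. Her expected payment is thus at most
\[\pi\bar q_i(H)=H\cdot Pr\{x_i=H\text{ and $i$ wins}\}.\]
These bounds sum to at most $H\cdot Pr\{\max_ix_i=H\}\leq mb+\varepsilon H=(1+o(1))ma$. \qed

\begin{lemm} In both instances, $REV_+(\F)\geq(1-o(1))k'ma\ln H$.
\end{lemm}
\noindent\textbf{Proof.} Use PB with $f=(1-1/\lambda)k'\pi E(Z)$. In Instance (b), add one rule: a bidder receives and pays nothing if she bids positively on an item with exactly one other positive bid. The mechanism is feasible and has nonnegative payments. It is ex post IR because $f/S_i\leq1$ for every bidder who is served.

Let $\delta=a/\pi$. By P1, a bidder with any positive value for an item believes that all other values for it are $0$ with probability $\delta$. Her truthful interim utility is therefore $\delta(S-f)^+$, where $S=\sum_jt^j$.

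Consider a report $t'$ with sum $S'\geq f$; any other report gives utility $0$. In (b), a positive bid on an item she does not value surely triggers the added rule, and again gives utility $0$. In (c), such a bid wins with probability $(1-b)^{m-1}\geq\delta$. So in every remaining case, each of her positive bids wins with probability at least $\delta$. Her expected payment is at least $\delta\sum_jft'^j/S'=\delta f$, and her expected value is at most $\delta S$. This proves BIC.

Finally, $E(S)=k'\pi E(Z)$ and $Var(S)\leq H\,E(S)$. Chebyshev's inequality and P2 give $Pr\{S<f\}\leq\lambda^2H/E(S)=o(1)$. The revenue is $(1-o(1))m\delta f=(1-o(1))k'maE(Z)$. \qed
\medskip

We have $\ln H=(1-o(1))\ln m$ in (b) and $\ln H=(\frac12-o(1))\ln m$ in (c). Lemmas 4.4 and 4.5 thus complete the proof of Theorem 1.

\section{Proof of Theorem 2}

All distributions in this section have finite support.

\subsection{A Bayesian Best-Guess Reduction}

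We first separate the bidders. Like Yao's proof of his exclusion theorem, the argument discounts prices so that a bidder who switches contracts still pays enough. This device is usually attributed to Nisan; see also \cite{RW}.

\begin{theosec} $\sum_iNREV_i(\F)\leq REV_B(\F)\leq2\sum_iNREV_i(\F)+2\,VIC(\F)$.
\end{theosec}
\noindent\textbf{Proof.} Suppose a scheme is given for each bidder. When a bidder reports $t$, take the contract $(q,p)$ of that type and charge $p(s)$. For each $j$ with $t^j>\beta^j$, allocate item $j$ with probability $q^j(s)$, and charge a further $\beta^jq^j(s)$. This is feasible, since only a strictly highest bidder can receive an item. A truthful bidder obtains the net utility of her contract. A misreport yields at most the net utility of another contract. So the mechanism is BIC and interim IR, and the first inequality follows.

Conversely, take a BIC, interim IR mechanism. Offer bidder $i$ the null contract and all the contracts $(q_i(t',\cdot),\,p_i(t',\cdot)/2)$. Fix her type $t$. Under her beliefs, let $W$, $P$ and $L$ be the expectations of $t\cdot q_i$, $p_i$ and $\sum_j\min\{t^j,\beta^j\}q_i^j$ for the truthful report. Let $W',P',L'$ be the same quantities for the option she chooses from the new menu. Her choice and the original constraints give
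\[W'-L'-P'/2\geq W-L-P/2,\qquad W-P\geq W'-P'.\]
Adding these and using $L'\geq0$, we get $P'/2\geq P/2-L$. Now $\min\{x_i^j,\beta_i^j\}$ is at most the second highest value for item $j$. So the expectations of $L$ sum over bidders to at most $VIC(\F)$, and the second inequality follows. \qed

\subsection{Weights for a Single Item}

From now on the items are independent and bidder $i$ is fixed. Write $g_j=g_i^j$, and in this section let $r_j=NREV_i(\F^j)$ and $r=\sum_jr_j$. Offering the single contract $q\equiv1$, $p\equiv y$ shows that
\begin{equation}\label{tail}
Pr\{g_j\geq y\}\leq r_j/y.
\end{equation}

The usual core-tail argument bounds the revenue from a subset of types by the optimal revenue from all types. That step is unavailable here, since low types may take money from the seller by winning side bets. We use the minimax theorem to find the types whose utility must be accounted for, and show that they are rare.

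A scheme for item $j$ alone gives each type a net value $w=E((t^j-\beta^j)^+q\mid t^j)$ and a net utility $u$. Then $0\leq w\leq g_j$ and $u\geq0$, and the type pays $w-u$ in expectation. Let $\mathcal K_j$ be the set of all such pairs of functions $(w,u)$. It is convex and contains $(0,0)$. Put
\[a_j(z)=2r_j+E(\min\{g_j,z\}).\]

\begin{lemm} For $z>0$ and $(w,u)\in\mathcal K_j$, we have $E(w-(u-z)^+)\leq a_j(z)$.
\end{lemm}
\noindent\textbf{Proof.} Replace each contract $(q,p)$ of the scheme by $((q+1)/2,(p+z)/2)$. A given type's utility for every contract is halved and then shifted by $(g_j-z)/2$. So she still prefers her own contract to the others, and accepts it when $u+g_j\geq z$. Consequently
\[E\big((w-u+z)\,\I_{u+g_j\geq z}\big)\leq2r_j.\]
On this event, $w-(u-z)^+\leq w-u+z$. Off it, $g_j<z$, so $w-(u-z)^+\leq w\leq\min\{g_j,z\}$. \qed

\begin{lemm} For each $z>0$ there is a function $\omega_{j,z}(t^j)\in[0,1]$ such that
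\[E(\omega_{j,z})\leq a_j(z)/z,\qquad E(w-\omega_{j,z}u)\leq a_j(z)\ \text{ for all }(w,u)\in\mathcal K_j.\]
\end{lemm}
\noindent\textbf{Proof.} The function $E(w-\omega(u-z))$ is affine in $(w,u)$ and affine in $\omega$. Both range over convex sets, and $\omega$ ranges over a compact cube. The minimax theorem \cite{Sion} therefore lets us exchange the supremum over $(w,u)$ with the minimum over $\omega$. For fixed $(w,u)$ that minimum is $E(w-(u-z)^+)$. By Lemma 5.1, some $\omega$ thus satisfies
\[E(w-\omega u)+zE(\omega)\leq a_j(z)\quad\text{for all }(w,u)\in\mathcal K_j.\]
This implies the second claim, and $(w,u)=(0,0)$ gives the first. \qed

\subsection{Combining the Items}

If $r=0$, then every $g_j$ vanishes by (\ref{tail}), and $NREV_i(\F)=0$. Assume $r>0$, and let $A(z)=\sum_ja_j(z)$. This function is continuous and bounded with $A(0)=2r$, so there is a $\tau\geq2r$ with $A(\tau)=\tau$. Let $z_h=\tau e^h$ for $h=0,1,\ldots$. By (\ref{tail}),
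\begin{equation}\label{growth}
A(z_h)\leq\tau+rh\leq\tau(1+h/2).
\end{equation}

\begin{lemm} $NREV_i(\F)\leq\tau+4r$.
\end{lemm}
\noindent\textbf{Proof.} Take a scheme for all $k$ items. Let $w_j(t)$ be the net value that type $t$ obtains from item $j$, and let $U(t)\geq0$ be her net utility. The revenue is $\sum_jE(w_j)-E(U)$.

We first claim that, for every $j$ and $t^{-j}$,
\begin{equation}\label{slice}
\big(w_j(\cdot,t^{-j}),\,U(\cdot,t^{-j})\big)\in\mathcal K_j.
\end{equation}
This is the marginal mechanism construction of \cite{HN}. In the contract of type $(y,t^{-j})$, remove the items $l\neq j$ and reduce the payment by $\sum_{l\neq j}(t^l-\beta^l)^+q^l$. Then average over $s^{-j}$ conditional on $t^{-j}$. By independence across items, type $t^j$ values the resulting one-item contract exactly as type $t$ values the original. This proves (\ref{slice}).

Given $t$, put a \emph{mark} on item $j$ at level $h$ with probability $\omega_{j,z_h}(t^j)$, independently for all $j$ and $h$. Let $N$ be the least $h\geq0$ such that no item has a mark at level $h$ or above. Define $N_j$ in the same way, ignoring item $j$. By Lemma 5.2, the expected number of marks at level $h$ is at most $A(z_h)/z_h$. Hence (\ref{growth}) gives
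\begin{equation}\label{levels}
E(N)\leq\sum_{h\geq0}(h+1)(1+h/2)e^{-h}=(1-1/e)^{-3}<4.
\end{equation}

Let $M_j$ be the event that item $j$ has a mark at level $N_j$. If $M_j$ occurs, then $N_l>N_j$ for every $l\neq j$. The events $M_j$ are therefore disjoint, and the revenue is at most $\sum_jE(w_j-\I_{M_j}U)$.

Condition on $t^{-j}$ and on the marks of the other items. This determines $N_j$ and leaves the distribution of $t^j$ unchanged. By (\ref{slice}) and Lemma 5.2, the conditional expectation of $w_j-\I_{M_j}U$ is at most $a_j(z_{N_j})$. Since $N_j\leq N$ and $a_j$ is nondecreasing, (\ref{growth}) and (\ref{levels}) bound the revenue by
\[E(A(z_N))\leq\tau+rE(N)\leq\tau+4r.\qquad\qed\]

\begin{lemm} $\tau\leq6r+4FEE_i(\F)$ and $\tau\leq(5+2\ln k)r$.
\end{lemm}
\noindent\textbf{Proof.} The sum $\sum_j\min\{g_j,\tau\}$ has independent terms and mean $\tau-2r$. By (\ref{tail}), its variance is at most $\sum_j\int_0^\tau2y(r_j/y)\ud y=2r\tau$. Cantelli's inequality gives
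\[2FEE_i(\F)\geq\tau-2r-\sqrt{2r\tau}\geq\tau/2-3r,\]
which is the first bound. For the second, (\ref{tail}) and concavity of the logarithm give
\[\tau\leq2r+\sum_{j:\,r_j>0}r_j\big(1+\ln(\tau/r_j)\big)\leq3r+r\ln k+r\ln(\tau/r).\]
Now use $\ln(\tau/r)\leq\tau/(er)$. \qed
\medskip

Lemmas 5.3 and 5.4 show that $NREV_i(\F)\leq10\sum_jNREV_i(\F^j)+4FEE_i(\F)$. Theorem 5.1 for one item gives $\sum_iNREV_i(\F^j)\leq REV_B(\F^j)$. Applying Theorem 5.1 to $\F$, we conclude that
\[REV_B(\F)\leq20\,SREV_B(\F)+8\,FEE(\F)+2\,VIC(\F).\]
As $VIC(\F)\leq SREV_B(\F)$, this proves Theorem 2. The second bound of Lemma 5.4 gives the Corollary in the same way. \qed

\section{Theorem 3: Ex Post Participation}

We construct one item on which rare rebates raise the revenue from high types. Ex post IR forces the seller to offer these rebates to a common low type as well, and this cancels the gain. With two items the seller can collect the gain on both while giving each bidder only one rebate.

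\subsection{The Distribution}

Let $K$ be a large integer, and put $L=K2^K$ and $\sigma=K/(4L)=2^{-K}/4$. Bidder 2 has $N=L+K+2$ possible values, all in $[0,1]$. We identify them with the \emph{signals} $s\in\{*,0,1,\ldots,L+K\}$, and call the signals other than $*$ \emph{numeric}.

Bidder 1 has a value $v\in\{0,1,2,4,\ldots,2^L\}$, with
\[Pr\{v=0\}=\varepsilon,\qquad Pr\{v=1\}=\tfrac12-\varepsilon,\qquad Pr\{v\geq2^\ell\}=2^{-\ell}\quad(1\leq\ell\leq L).\]
Call $v\geq2$ a \emph{high} type, and let $\Gamma=L/(1-2\varepsilon)$. Given $v$, a numeric signal $s$ has probability
\[\mu_v(s)=\begin{cases}1/N&v=0,\\ \varepsilon\Gamma&v=1,\\ \varepsilon\big(1+(2^s-v)^+\big)&v\geq2.\end{cases}\]
The remaining probability goes to $*$. Choose $\varepsilon>0$ so small that $\varepsilon\Gamma N\leq2^{-L}$ and $\mu_v(*)\geq1-1/L$ for all $v\geq1$. The resulting distribution $F$ has full support.

We have $Pr\{v\geq y\}\leq1/y$ for all $y>0$. So bidder 1's values for two items sum to at least $f$ with probability at most $4/f$. Bidder 2's values sum to at most $2$. Hence $FEE(F\times F)\leq6$.

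\subsection{Revenue from One Item}

\begin{lemm} $REV_E(F)\leq4$.
\end{lemm}
\noindent\textbf{Proof.} Take a BIC, ex post IR mechanism, and let $\rho(v,s)=vq_1(v,s)-p_1(v,s)\geq0$. Let $U(v)$ and $\bar q(v)$ be bidder 1's interim utility and allocation. Put
\[\sigma^*=\max_{v\geq2}\ \varepsilon\sum_{s\text{ numeric}}\rho(v,s).\]

Let $v<2^L$ be a high type. Then $0\leq\mu_v(s)-\mu_{2v}(s)\leq\varepsilon v$ for numeric $s$, and $\mu_{2v}(*)\geq\mu_v(*)$. Since type $2v$ can report $v$,
\[U(2v)\geq\sum_s\mu_{2v}(s)\big(\rho(v,s)+vq_1(v,s)\big)\geq U(v)+v\big(\bar q(v)-\sigma^*-1/L\big).\]
Summation by parts gives
\[E(U(v)\I_{v\geq2})\geq\frac12\sum_{\ell=1}^{L-1}\big(\bar q(2^\ell)-\sigma^*-1/L\big).\]
Also $E(v\bar q(v)\I_{v\geq2})=\frac12\sum_{\ell=1}^{L-1}\bar q(2^\ell)+\bar q(2^L)$. So the high types contribute at most $3/2+L\sigma^*/2$ to the revenue.

Type $0$ can report the type attaining $\sigma^*$, so $U(0)\geq\sigma^*/(\varepsilon N)-2^L$. Type $1$ can report $0$. We have $\rho(0,s)\geq0$ and $\mu_1(s)\geq\varepsilon\Gamma N\mu_0(s)$ for every $s$. Therefore
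\[U(1)\geq\varepsilon\Gamma N\,U(0)\geq\Gamma\sigma^*-1.\]
Type $1$ thus contributes at most $(\frac12-\varepsilon)(2-\Gamma\sigma^*)\leq1-L\sigma^*/2$. Type $0$ contributes at most $0$, and bidder 2 at most $1$. The total is at most $7/2$. \qed

\subsection{Revenue from Two Items}

We first describe a menu for one item. Let $\phi(y)=\frac12+\frac1{4L}\lfloor\log_2\max\{y,1\}\rfloor$ and $u(v)=\int_0^v\phi(y)\ud y$. The function $u$ is convex, and $u(v)\geq v/2$ with equality for $v\leq1$. The menu has the following options.
\begin{itemize}
\item Option $0$ gives the item with probability $1/2$ for free, and pays a rebate $\sigma/\varepsilon$ if $s=0$.
\item For each high type $w=2^\ell$, option $w$ gives the item with probability $\phi(w)+\sigma\leq1$. It charges $w\phi(w)-u(w)+\sigma2^Kw$, and pays a rebate $\sigma/\varepsilon$ if $s=\ell+K$.
\end{itemize}
Assign option $0$ to types $0$ and $1$, and option $v$ to each high type $v$.

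\begin{lemm} This assignment is BIC and ex post IR. A high type $v$ has interim utility $U(v)=u(v)+\sigma$ and pays at least $\sigma(v-1)$ in expectation. Type $1$ has utility $\frac12+\Gamma\sigma$ and pays $-\Gamma\sigma$. Type $0$ pays $-\sigma/(\varepsilon N)$.
\end{lemm}
\noindent\textbf{Proof.} Ex post IR holds because $\sigma2^Kw=w/4\leq u(w)$. A high type $v$ taking option $w$ expects a rebate of $\sigma(1+(2^Kw-v)^+)$. Her utility is therefore
\[u(w)+(v-w)\phi(w)+\sigma(v-2^Kw)^++\sigma.\]
This is at most $u(v)+\sigma$, since $\phi$ is nondecreasing and $\phi(y)\geq\phi(w)+\sigma$ for $y\geq2^Kw$. Equality holds for $w=v$. Option $0$ gives her $v/2+\sigma\leq u(v)+\sigma$. Her truthful expected payment is $v(\phi(v)+\sigma)-u(v)-\sigma\geq\sigma(v-1)$.

A type $v\in\{0,1\}$ regards all numeric signals as equally likely, so she expects the same rebate from every option. Apart from the rebate, option $0$ gives her $u(v)$, while option $w$ gives $u(w)+(v-w)\phi(w)+\sigma(v-2^Kw)\leq u(v)$. The remaining claims follow from the definition of $\mu_0$ and $\mu_1$. \qed
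\medskip

For $F\times F$, select the item $j$ with the larger $U(v^j)$, breaking ties in a fixed way. Carry out bidder 1's assigned option on that item, and leave the other item unsold. Bidder 2 receives and pays nothing.

Since the items are independent, bidder 1's beliefs about the signal for item $j$ depend only on $v^j$. Any report gives her one option on one item, and so gives utility at most $\max\{U(v^1),U(v^2)\}$. Truthful reporting attains this. The mechanism is thus BIC and ex post IR.

It remains to estimate the revenue as $K\to\infty$. If $v\geq2^{K+1}$, then $U(v)>U(1)$. An item with such a value is therefore selected with probability at least $1-1/v-\varepsilon$. There are $L-K$ such values, and each has probability at least $1/(2v)$. All other high types pay nonnegative amounts in expectation. Over both items, the high types thus contribute at least
\[2(L-K)\cdot\frac\sigma2\,(1-2^{-K}-\varepsilon)=(1-o(1))\frac K4.\]
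The selected item has value $1$ with probability at most $3/4$, which costs the seller at most $\frac34\Gamma\sigma=(1+o(1))\frac{3K}{16}$. Value $0$ costs him at most $2\varepsilon\cdot\sigma/(\varepsilon N)\leq1$. Therefore
\[REV_E(F\times F)\geq(1-o(1))\frac K{16}.\]
Together with Lemma 6.1, this proves Theorem 3. \qed

\section*{Appendix}

\noindent\textbf{Note 1: Proof of Lemma 4.1}
\medskip

Write $R=R_\nu$ and $r=\sup_JR$. The function $R$ is left-continuous and tends to $0$ at infinity. Let $\ud R$ be the signed measure that gives $[y,y')$ mass $R(y')-R(y)$. Then
\begin{equation}\tag{A1}
y\,\nu(\ud y)=\frac{R(y)}y\ud y-\ud R(y).
\end{equation}
By unimodality, the positive and negative parts of $\ud R$ each give $J$ mass at most $r$.

For $c>0$, put $T_c(y)=\int_{[y,\infty)}v^{-c}\ud R(v)$. Eq.\ (A1) and integration by parts give
\begin{equation}\tag{A2}
c\int_{[y,\infty)}v^{1-c}\,\nu(\ud v)=y^{-c}R(y)+(1-c)T_c(y).
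\end{equation}
For any measurable $\psi:J\to[0,1]$, Fubini's theorem and $\int_0^vy^{c-1}\ud y=v^c/c$ give
\begin{equation}\tag{A3}
-\int_J\psi(y)\,y^{c-1}T_c(y)\ud y\leq r/c.
\end{equation}

The terms involving $q$ in the lemma equal
\[(1+\gamma)\int_Jq(y)\Big(y\,\nu(\ud y)-\gamma y^{\gamma-1}\int_{[y,\infty)}v^{1-\gamma}\nu(\ud v)\ud y\Big).\]
Substitute (A1), and (A2) with $c=\gamma$. The terms $R(y)/y$ are integrable because $\nu$ has finite mean, and they cancel. By (A3), what remains is
\[(1+\gamma)\int_Jq(y)\big(-\ud R(y)-(1-\gamma)y^{\gamma-1}T_\gamma(y)\ud y\big)\leq(1+\gamma)\frac r\gamma.\]

The terms involving $a$ equal
\[\int_J\frac{a(y)}y\Big(-\gamma y\,\nu(\ud y)+\gamma(1+\gamma)y^\gamma\int_{[y,\infty)}v^{-\gamma}\nu(\ud v)\ud y\Big).\]
Substitute (A1), and (A2) with $c=1+\gamma$. The same cancellation occurs. Since $0\leq a(y)/y\leq1$, (A3) bounds the result by
\[\int_J\frac{a(y)}y\big(\gamma\ud R(y)-\gamma^2y^\gamma T_{1+\gamma}(y)\ud y\big)\leq\gamma r+\frac{\gamma^2r}{1+\gamma}\leq2r.\]
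The two bounds sum to $(1/\gamma+3)r$. \qed

\begin{thebibliography}{99}
\bibitem{BILW} M. Babaioff, N. Immorlica, B. Lucier and S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. \emph{FOCS}, 2014.
\bibitem{CDW} Y. Cai, N. R. Devanur and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. \emph{STOC}, 2016.
\bibitem{CM} J. Cr\'emer and R. P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica} 56, 1988.
\bibitem{DFLSV} C. Daskalakis, M. Fishelson, B. Lucier, V. Syrgkanis and S. Velusamy. Multi-item non-truthful auctions achieve good revenue. arXiv:2002.06702.
\bibitem{FLLT} H. Fu, C. Liaw, P. Lu and Z. G. Tang. The value of information concealment. \emph{SODA}, 2018. arXiv:1707.05875.
\bibitem{HN} S. Hart and N. Nisan. Approximate revenue maximization with multiple items. \emph{Journal of Economic Theory} 172, 2017.
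\bibitem{Huang} Y. Huang. A Bulow--Klemperer theorem for bundling and improved approximation bounds for simple auctions. arXiv:2610.24973.
\bibitem{LY} X. Li and A. C.-C. Yao. On revenue maximization for selling multiple independently distributed items. \emph{PNAS} 110, 2013.
\bibitem{MW} P. R. Milgrom and R. J. Weber. A theory of auctions and competitive bidding. \emph{Econometrica} 50, 1982.
\bibitem{Myerson} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.
\bibitem{Ronen} A. Ronen. On approximating optimal auctions. \emph{EC}, 2001.
\bibitem{RW} A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. \emph{EC}, 2015.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 1958.
\bibitem{Yao} A. C.-C. Yao. An $n$-to-$1$ bidder reduction for multi-item auctions and its applications. \emph{SODA}, 2015. arXiv:1406.3278.
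\end{thebibliography}

\end{document}
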